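\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sT}{{\sf T}}
\newcommand{\normal}{{\sf N}}
\newcommand{\Err}{{\sf Err}}
\newcommand{\Pp}{P_{\rm pre}}
\newcommand{\hP}{\widehat P}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hL}{\widehat L}
\newcommand{\tV}{\widetilde V}
\newcommand{\tW}{\widetilde W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
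\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}

\title{The Exact Error of Supervised Fine-Tuning at Every Reasoning Depth,\\ and a Sharp Window of Dataset Sizes That Cause Overthinking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised fine-tuning (SFT) of a reasoning model can get worse when its dataset grows. Javanmard, Mirzasoleiman and Mirrokni studied this effect for linear attention on in-context weight prediction. They computed the limiting one-step error of a first-order approximation to the SFT solution, for covariances with two scalar blocks. We determine the error of the SFT solution itself, after any fixed number of chain-of-thought steps, with an explicit convergence rate. The pretraining, SFT and test covariances need not commute, and the SFT covariance $A$ may be singular. There are two consequences. $(i)$ The first-order approximation overstates interference by an unbounded factor, and can predict the wrong side of the interpolation threshold for the best dataset size. $(ii)$ Let $n$ be the SFT prompt length and $\Gamma=A+\tr(A)I/n$. If the number of SFT prompts lies between $\tr(A\Gamma^{-1})$ and $\tr(A^\dagger\Gamma)$, and test prompts are longer than the dimension, then the limiting error has a positive exponential growth rate in the reasoning depth. This holds for all well-conditioned pretraining and test covariances, and both endpoints are sharp.
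\end{abstract}

\section{Introduction}

Reasoning models are pretrained on broad data, fine-tuned on worked examples, and then allowed to think for many steps at test time. The size of the fine-tuning set affects the last stage in ways that are hard to predict. Additional examples teach new skills, but they also disturb what the model already knows, and a long chain of thought (CoT) can amplify the disturbance.

\citet{JMM26} introduced a tractable model of this pipeline, in which a linear self-attention layer predicts regression weights in context. They give the SFT solution $\tV_*$ in closed form. Their main asymptotic result (their Theorem~B.1) computes a limiting test error when the dimension $d$, the prompt length $n$ and the number of prompts $B$ grow proportionally. That theorem does not concern $\tV_*$ itself. It concerns the expansion of $\tV_*$ to first order in the sampling noise of the prompts, and this noise is not small when $n$ is proportional to $d$. The theorem is also stated only for one prediction step and for diagonal covariances with two blocks.

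This leaves three questions.
\begin{enumerate}[label=(\roman*),font=\itshape]
\item What is the error of the actual SFT solution, for general covariances and any number of reasoning steps?
\item Which conclusions drawn from the approximation remain true?
\item For which dataset sizes does longer reasoning harm the fine-tuned model?
\end{enumerate}

Theorem~\ref{thm:main} answers (i). The error after $t$ steps is a Taylor coefficient of an explicit function built from two scalar equations, up to $C^td^{-1/2+\epsilon}$. Proposition~\ref{pro:block} addresses (ii). If $r$ is the variance of the interfering SFT features and $B>d$, the true error grows like $r^{-1}$ as $r\to0$, whereas the approximation gives $r^{-3}$. Theorem~\ref{thm:window} addresses (iii). It identifies an interval of dataset sizes, determined by the SFT distribution alone, in which long reasoning diverges whatever the pretraining and test covariances are. No larger interval has this property.

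\section{Related Work}

\textbf{Training linear attention for in-context regression.} The weight prediction task with CoT is due to \citet{HWL25}. \citet{JMM25} showed, with infinitely many training prompts, that skills underrepresented in training lead to overthinking. \citet{Lu24} obtained proportional asymptotics for in-context label prediction, and \citet{LSL26} studied how fine-tuning affects in-context learning. We use the model of \citet{JMM26}.

\textbf{Asymptotics of test-time reasoning.} The closest work on multi-step error is \citet{TP26a}. They treat identical isotropic training and test covariances, with no pretrained initialization. Using a two-variable generating function, a linearization and the cavity method, they derive the error at each depth. For $B>d$ they also derive an overthinking threshold, under a singularity condition that they leave unproved. We take from them the idea of linearizing this generating function; see also \citet{Ata25}. Our Theorem~\ref{thm:main} proves their finite-depth formula as a special case (Remark~\ref{rem:TP}). \citet{TP26b} study another isotropic model, in which the key--query block is trained on gradient descent trajectories. They find a band of training budgets with exponential divergence when contexts are shorter than the dimension. Neither of these models includes anisotropy, distribution shift or a pretrained starting point, which are the sources of interference here.

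\textbf{Random matrix methods.} Our resolvent estimates use the leave-one-out method of \citet{SB95} and \citet{BZ08}. For one step, the answer has the familiar form of the risk of ridge regression under distribution shift \citep{HMRT22,PDT24}. Several steps require mixed moments of a non-normal matrix and its transpose, which those risk formulas do not give. The spectrum of a related matrix $XY^\dagger$, with i.i.d.\ correlated Gaussian pairs of entries, was studied by \citet{Coh25}.

\section{Problem Setup}

\noindent{\bf Model and pretraining.} A prompt consists of $n$ pairs $(x_i,\langle w^*,x_i\rangle)$, with $w^*\sim\normal(0,I_d)$ and independent Gaussian inputs. Let $S=\frac1n\sum_ix_ix_i^\sT$. In the parametrization of \citet{JMM26}, the attention layer has two trainable $d\times d$ blocks, and a CoT step is
\begin{equation}\label{eq:cot}
\hat w_{i+1}=\hat w_i+\tV S(\tW\hat w_i-w^*),\qquad \hat w_0=0 .
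\end{equation}
Pretraining on covariance $\Sigma_0$ gives $(\tV,\tW)=(-\Gamma_0^{-1},I)$, where $\Gamma_0=(1+\frac1n)\Sigma_0+\frac1n\tr(\Sigma_0)I$. We write $P=-\tV$ and allow any deterministic pretrained value $\Pp$ in place of $\Gamma_0^{-1}$.

\medskip\noindent{\bf Supervised fine-tuning.} SFT uses $B$ independent prompts with inputs from $\normal(0,A)$, and supervises step $i$ with the target $(1-(1-\eta)^i)w^*_\tau$, where $\eta>0$. Put
\[
\Omega=[w_1^*,\dots,w_B^*],\qquad \Phi=[\phi_1,\dots,\phi_B],\qquad \phi_\tau=S_\tau w_\tau^* .
\]
At $\tW=I$ the SFT loss is a positive multiple of $\|P\Phi-\eta\Omega\|_F^2$. For $\lambda>0$, the minimizer of $\frac1B\|P\Phi-\eta\Omega\|_F^2+\lambda\|P-\Pp\|_F^2$ is
\begin{equation}\label{eq:Phat}
\hP=\Pp+(\eta\Omega-\Pp\Phi)\Phi^\sT(\lambda BI+\Phi\Phi^\sT)^{-1}.
\end{equation}
For $\lambda=0$ we take the limit $\hP=\eta\Omega\Phi^\dagger+\Pp(I-\Phi\Phi^\dagger)$. This is the matrix $-\tV_*$ of \citet[Theorem~4.1]{JMM26}. We keep $\tW=I$ throughout, as their analysis of the test error does.

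\medskip\noindent{\bf Post-test error.} A test prompt has $n'$ inputs from $\normal(0,\Sigma)$, with empirical covariance $\hS$; \citet{JMM26} take $n'=n$. By \eqref{eq:cot}, the error after $t$ steps is
\[
\Err_t:=\frac1d\E\|\hat w_t-w^*\|^2=\frac1d\E\|T^t\|_F^2,\qquad T:=I-\hP\hS .
\]
The expectation is over the test prompt only, so $\Err_t$ is a function of the SFT data. We write $\|\cdot\|$ for the operator norm, $\ell$ for the rank of $A$, and $\Pi$ for the orthogonal projection onto $\range(A)$.

\begin{assumption}\label{ass}
For a constant $K\ge2$, the nonzero eigenvalues of $A$ lie in $[1/K,K]$, and
\[
\|\Sigma\|,\|\Pp\|,\eta,\lambda\le K,\qquad \ell,B,n,n'\ge d/K,\qquad B\le Kd,\qquad n'\le d^K,\qquad \lambda+|B/\ell-1|\ge1/K .
\]
\end{assumption}

The last condition keeps the unpenalized solution away from the interpolation threshold $B=\ell$.

\section{Analysis of the SFT Solution}

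Define
\[
\kappa=\frac{\tr A}{n},\qquad \Gamma=A+\kappa I,\qquad \Xi=[A,\,(\kappa A)^{1/2}]\in\mathbb R^{d\times2d},\qquad M=\Xi\Xi^\sT=A\Gamma .
\]
To leading order, $M$ is the covariance of $\phi_\tau$. Let $Q_\nu$ be the inverse of $M+\nu I$ on $\range(A)$, extended by zero on $\ker(A)$. Set
\[
P_\nu=\Pp+(\eta A-\Pp M)Q_\nu,\qquad E_\nu=[\eta I,0]-P_\nu\Xi .
\]
One can think of $P_\nu$ as the population SFT solution with penalty $\nu$, and of $\|E_\nu\|_F^2$ as its loss. Let $\nu_0$ be the largest nonnegative solution of $\lambda=\nu\,(1-\frac1B\tr(MQ_\nu))$. It is zero exactly when $\lambda=0$ and $B>\ell$.

Finite data enter through an effective penalty $\nu(u)$ and an effective step size $\theta(u)$. These are the analytic functions near $u=0$ with $\nu(0)=\nu_0$ and $\theta(0)=1$ that solve
\begin{equation}\label{eq:fixed}
\lambda=\nu\Big(1-\frac1B\tr\big[Q_\nu\big(M+u\theta\Sigma R(\eta A-P_\nu M)\big)\big]\Big),\qquad
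\theta=1-\frac1{n'}\tr\big[I-(1-u)R\big],
\end{equation}
where $R=((1-u)I+u\theta P_\nu\Sigma)^{-1}$. They exist and are unique by the implicit function theorem, because $\tr(M^2Q_{\nu_0}^2)<B$. Define the following matrix functions of $u$:
\begin{equation}\label{eq:XYZ}
\begin{gathered}
X_0=R,\qquad X_1=uRE_\nu,\qquad X_2=uRP_\nu\Sigma^{1/2},\\
Z_0=\theta\Sigma X_0,\qquad Z_1=\theta\Sigma X_1+\Xi,\qquad Z_2=\theta\Sigma X_2-\Sigma^{1/2},\\
Y_{0j}=\frac{X_j}{\sqrt d},\qquad Y_{1j}=\frac{\Xi^\sT Q_\nu Z_j}{\sqrt B},\qquad Y_{2j}=\frac{\theta\Sigma^{1/2}X_j}{\sqrt{n'}} .
\end{gathered}
\end{equation}
Finally, let $\Lambda_{ij}(u,v)=\tr(Y_{ij}(u)Y_{ij}(v)^\sT)$ and
\begin{equation}\label{eq:F}
F(u,v)=\Lambda_{00}+\begin{bmatrix}\Lambda_{01}&\Lambda_{02}\end{bmatrix}
\begin{bmatrix}1-\Lambda_{11}&-\Lambda_{12}\\-\Lambda_{21}&1-\Lambda_{22}\end{bmatrix}^{-1}
\begin{bmatrix}\Lambda_{10}\\ \Lambda_{20}\end{bmatrix}.
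\end{equation}
We write $\cE_t=[u^tv^t]F$ for the coefficient of $u^tv^t$ in the Taylor series of $F$. The next theorem says that this deterministic number is the error at depth $t$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there is $C=C(K)$ with the following property. For all $\epsilon,D>0$ and $d\ge d_0(K,\epsilon,D)$, with probability at least $1-d^{-D}$ over the SFT prompts,
\[
|\Err_t-\cE_t|\le C^t\,d^{-1/2+\epsilon}\qquad\text{for all }1\le t\le d .
\]
\end{theorem}

The bound tends to zero for all $t$ up to a small multiple of $\log d$. For one step, the formula involves only $\nu_0$.

\begin{coro}\label{cor:one}
With $\nu=\nu_0$ and $\kappa'=\tr(\Sigma)/n'$,
\[
d\,\cE_1=\|I-P_\nu\Sigma\|_F^2+\kappa'\tr(P_\nu\Sigma P_\nu^\sT)
+\|E_\nu\|_F^2\;\frac{\tr\big(MQ_\nu^2(\Sigma^2+\kappa'\Sigma)\big)}{B-\tr(M^2Q_\nu^2)} .
\]
\end{coro}

\begin{remark}\label{rem:TP}
Take $A=\Sigma=I$, $\eta=1$, $\lambda=0$, $n'=n=d/\gamma$ and $B=\beta d>d$. Then $R$ is a scalar. With $g=(1-u)R(u)$ and $g'=(1-v)R(v)$, formula \eqref{eq:F} becomes
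\[
F(u,v)=\frac{R(u)R(v)}{1-(1-g)(1-g')\big[\gamma+\frac{\kappa}{\beta-1}\big(1+\gamma(g+g'-1)\big)\big]} .
\]
After a change of variables, this is the closed form in Result~1 of \citet{TP26a}. They also allow noise in the training labels, so that $\phi_\tau=\frac1n\sum_ix_iy_i$ with $y_i-\langle w^*_\tau,x_i\rangle\sim\normal(0,\varsigma^2d)$. For $\varsigma\le K$, Theorem~\ref{thm:main} holds in that case too, with $\kappa=(\tr A+\varsigma^2d)/n$; see Appendix~\ref{app:gauss}.
\end{remark}

\section{Data Scaling in SFT}

From now on $\lambda=0$, so that $\hP=-\tV_*$.

\subsection{One-Step Prediction under Interference}

The model in Theorem~B.1 of \citet{JMM26} has two blocks, occupying fractions $\mu_1,\mu_2>0$ of the coordinates. The values of $\Sigma_0$, $\Sigma$ and $A$ on these blocks are
\[
(s_1,s_2)=(\rho,1),\qquad(\sigma_1,\sigma_2)=(1+\rho,1),\qquad(a_1,a_2)=(\eta(1+\rho),r),
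\]
with $\rho,r>0$. Also $\Pp=\Gamma_0^{-1}$, $n'=n$, $d/n\to\gamma>0$ and $B/d\to\beta\in(0,\infty)\setminus\{1\}$. In the limit, $\kappa=\gamma\sum_k\mu_ka_k$ and $\kappa'=\gamma\sum_k\mu_k\sigma_k$. Let
\[
p_k=\frac1{s_k+\gamma(\mu_1\rho+\mu_2)},\quad M_k=a_k(a_k+\kappa),\quad \omega_k=\frac{M_k}{M_k+\nu},\quad \pi_k=(1-\omega_k)p_k+\frac{\omega_k\eta}{a_k+\kappa},
\]
where $\nu\ge0$ solves $\sum_k\mu_k\omega_k=\min(\beta,1)$.

\begin{propo}\label{pro:block}
In this model, $\Err_1$ converges almost surely to
\begin{equation}\label{eq:e1}
\begin{split}
e_1(\beta)={}&\sum_k\mu_k\big[(1-\pi_k\sigma_k)^2+\kappa'\sigma_k\pi_k^2\big]\\
&+\Big(\sum_k\mu_k\big[(\eta-\pi_ka_k)^2+\kappa a_k\pi_k^2\big]\Big)\frac{\sum_k\mu_k\omega_k^2\sigma_k(\sigma_k+\kappa')/M_k}{\beta-\sum_k\mu_k\omega_k^2}.
\end{split}
\end{equation}
Moreover, for fixed $\rho$ and $\eta$:
\begin{itemize}
\item[$(i)$] As $r\to0$, we have $e_1(\beta)=\Theta(r^{-1})$ for fixed $\beta>1$, and $e_1(\infty):=\lim_{\beta\to\infty}e_1(\beta)$ stays bounded. The corresponding orders for the first-order approximation are $r^{-3}$ and $r^{-2}$.
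\item[$(ii)$] For fixed $\mu_2$, if $r$ and $\gamma$ are both small enough, then $\inf_{\beta<1}e_1<\inf_{\beta>1}e_1$.
\item[$(iii)$] For fixed $\gamma$, if $\mu_2$ is small enough, then $\inf_{\beta<1}e_1>\inf_{\beta>1}e_1$ for every $r\in(0,\eta]$.
\end{itemize}
\end{propo}

For the approximation, \citet[Proposition~B.2]{JMM26} show that the best dataset has $\beta<1$ whenever $r$ is small. Part $(ii)$ confirms this for $\tV_*$ when prompts are long, and part $(iii)$ shows that it fails for $\tV_*$ in general. The reason is that the approximation has $\eta/a_k$ where \eqref{eq:e1} has $\eta/(a_k+\kappa)$. The shift by $\kappa$ is already visible in their population limit (their Proposition~4.3), but the expansion loses it.

\begin{quote}\emph{{\bf Insight 1:} Sampling noise inside the SFT prompts regularizes the weak directions of the SFT data. At a fixed ratio $d/n$, it bounds the harm that interference does to one-step prediction on very large datasets.}\end{quote}

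\subsection{Long Chains of Thought}

Let $a_1,\dots,a_\ell$ now denote the nonzero eigenvalues of a general $A$, and define
\[
B_-=\tr(A\Gamma^{-1})=\sum_{j\le\ell}\frac{a_j}{a_j+\kappa},\qquad
B_+=\tr(A^\dagger\Gamma)=\ell+\frac{\tr(A)\tr(A^\dagger)}n .
\]
Thus $B_-<\ell<B_+$. Consider a sequence of problems with $d\to\infty$ that satisfy Assumption~\ref{ass} for a fixed $K$. Suppose also that $\Pp$ is symmetric and
\begin{equation}\label{eq:extra}
\Sigma,\Pp\succeq I/K,\qquad \eta\ge1/K,\qquad n\le Kd,\qquad n'\ge(1+1/K)d .
\end{equation}
After passing to a subsequence, $B/d\to\beta$, $B_\pm/d\to\beta_\pm$, and $\cE_t\to e_t$ for every $t$. By Theorem~\ref{thm:main}, $\Err_t\to e_t$ almost surely. The next theorem describes $e_t$ for large $t$.

\begin{theorem}\label{thm:window}
There is $\gamma_0=\gamma_0(K)>0$ such that the following hold.
\begin{itemize}
\item[$(i)$] If $\beta_-<\beta<\beta_+$, then $\limsup_te_t^{1/t}>1$.
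\item[$(ii)$] Suppose that $d/n'\le\gamma_0$, that $A,\Sigma,\Pp$ commute, that $\eta\Sigma\preceq(1-1/K)\Gamma$ on $\range(A)$, and that $\Pp\Sigma\preceq(2-1/K)I$ on $\ker(A)$. If $\beta>\beta_+$, then $\limsup_te_t^{1/t}<1$.
\item[$(iii)$] Under the same four conditions, suppose that $\Sigma$ and $\Pp$ are scalars on $\range(A)$ with product at most $2-1/K$. If $\beta<\beta_-$, then $\limsup_te_t^{1/t}<1$.
\end{itemize}
\end{theorem}

Part $(i)$ assumes no commutation and no relation between the three distributions. In particular, rescaling $\eta$ or $\Sigma$ does not remove the divergence. Parts $(ii)$ and $(iii)$ show that both endpoints are sharp for every $A$: their conditions hold for $\Sigma_0=\Sigma=\sigma I$ with $\sigma$ small and $n'/d$ large.

The theorem exposes a strong effect of interference. In the two-block model with $r=0$ and a first block of size $m$, we have $B_+=m(1+m/n)$. Part $(ii)$ applies there, so with long test prompts the error decays exponentially above this size. For $r>0$, however, $\beta_-\le\mu_1+\mu_2r/\kappa$ and $\beta_+\ge\kappa\mu_2/r$. Every fixed $\beta>\mu_1$ therefore lies in the window once $r$ is small enough.

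In the noiseless model of Remark~\ref{rem:TP} with $\gamma<1$, the window is $1/(1+\gamma)<\beta<1+\gamma$. For $n'=n$, \citet{TP26a} predict overthinking for $1<\beta<1+\gamma(1+3\gamma)/(1-\gamma)$. This is consistent with part $(i)$, and it suggests that part $(ii)$ does need a condition on $n'$.

\begin{quote}\emph{{\bf Insight 2:} For long reasoning to be stable, the SFT set must have at most about $B_-$ or at least about $B_+$ prompts. Weakly represented directions make $B_+$ large, while directions that are absent altogether do not contribute to it.}\end{quote}

\section{Conclusion}

We determined the error of the SFT solution at every fixed reasoning depth, for general Gaussian pretraining, SFT and test distributions. For one step, interference is milder than the first-order theory predicts. For long chains, it widens a window of dataset sizes in which no well-conditioned pretrained model avoids overthinking. The long-chain results take $d\to\infty$ before $t\to\infty$. Outside the window we proved stability only under the conditions of Theorem~\ref{thm:window}$(ii)$--$(iii)$. We did not analyze joint training of $\tV$ and $\tW$ for $B>\ell$, or outcome supervision.

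\appendix

\section{Proof of Theorem~\ref{thm:main} and Technical Lemmas}

Constants $c,C>0$ depend only on $K$. An event is \emph{overwhelming} if, for every $D$, it has probability at least $1-d^{-D}$ for large $d$. We write $X=O_\prec(Y)$ if $|X|\le d^\epsilon Y$ is overwhelming for every $\epsilon>0$. All estimates are uniform under Assumption~\ref{ass}. We use two standard facts.
\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-s^2/2}$, the $\min(p,q)$ singular values of a $p\times q$ standard Gaussian matrix lie in $[\,|\sqrt p-\sqrt q|-s,\ \sqrt p+\sqrt q+s\,]$ \citep[Theorem~II.13]{DS01}.
\item[(F2)] For a standard Gaussian vector $\mathsf g$ and a fixed real matrix $X$, the probability that $|\mathsf g^\sT X\mathsf g-\tr X|>s$ is at most $2\exp(-c\min(s^2/\|X\|_F^2,s/\|X\|))$ \citep{RV13}. For complex $X$ we apply this to the real and imaginary parts.
\end{itemize}

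\subsection{A Gaussian representation of the prompts}\label{app:gauss}

\begin{lemma}\label{lem:gauss}
There are standard Gaussian vectors $\mathsf g_\tau=(w^*_\tau,\xi_\tau)\in\mathbb R^{2d}$ such that the pairs $(\mathsf g_\tau,\phi_\tau)$ are independent and $\|\Phi-\Xi[\mathsf g_1,\dots,\mathsf g_B]\|=O_\prec(1)$.
\end{lemma}

\begin{proof}
Fix a prompt and write its inputs as the columns of $A^{1/2}\mathsf G$, with $\mathsf G$ standard Gaussian. Put $s=A^{1/2}w^*$, $e=s/\|s\|$ and $y=\mathsf G^\sT e$. Given $w^*$, the vector $y\sim\normal(0,I_n)$ is independent of $(I-ee^\sT)\mathsf G$. Let $\zeta\sim\normal(0,1)$ be independent of everything else. Then $\xi=(I-ee^\sT)\mathsf Gy/\|y\|+\zeta e$ is standard Gaussian and independent of $(w^*,y)$, and
\[
\phi=\frac1nA^{1/2}\mathsf G\mathsf G^\sT s=\frac{\|y\|^2-\zeta\|y\|}{n}\,Aw^*+\frac{\|s\|}{\sqrt{\tr A}}\frac{\|y\|}{\sqrt n}\,(\kappa A)^{1/2}\xi .
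\]
Both scalar coefficients are $1+O_\prec(d^{-1/2})$ by (F2). The difference in the lemma is therefore $A\Omega D_1+(\kappa A)^{1/2}[\xi_1,\dots,\xi_B]D_2$, with $D_1,D_2$ diagonal of norm $O_\prec(d^{-1/2})$. Now apply (F1).
\end{proof}

With label noise as in Remark~\ref{rem:TP}, append the coordinate $\varsigma\sqrt d$ to $s$ and the normalized noise as a row of $\mathsf G$. The same proof then applies with $\tr A+\varsigma^2d$ in place of $\tr A$. The rest of this appendix uses the SFT data only through Lemma~\ref{lem:gauss}.

The columns of $\Phi$ lie in $\range(A)$, and $\Xi\mathsf g_\tau\sim\normal(0,M)$. By the lemma and (F1), the following event is overwhelming, and we work on it. We have $\|\Omega\|,\|\Phi\|\le C\sqrt d$ and $\|\hS\|\le C$. If $|B/\ell-1|\ge1/(2K)$, then $\Phi$ has rank $\min(B,\ell)$ and its nonzero singular values are at least $c\sqrt d$. The corresponding bounds also hold after deleting any one SFT prompt or test input.

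\subsection{Linearization}

Until Appendix~\ref{app:finish} we assume $\lambda>0$. Put $q=1-\tr(MQ_{\nu_0})/B=\lambda/\nu_0\in(0,1]$. The equation for $\nu_0$ gives $\nu_0\le\lambda+\tr(M)/B\le C$. At least one of three cases holds.
\begin{itemize}
\item[(I)] $\lambda\ge1/(2K)$. Then $q\ge c$ and $\nu_0\ge c$.
\item[(II)] $B/\ell\ge1+1/(2K)$. Then $q\ge1-\ell/B\ge c$.
\item[(III)] $B/\ell\le1-1/(2K)$. Then $\tr(MQ_{\nu_0})\le B$ forces $\nu_0\ge c$.
\end{itemize}
Let $L=I-\Pi+\nu_0\Pi$ and $\hL=L+\Phi\Phi^\sT/(qB)$. This scaling keeps the estimates uniform as $\lambda\to0$. From \eqref{eq:Phat} we get $\hP\hL=\Pp L+\eta\Omega\Phi^\sT/(qB)$. Moreover,
\begin{equation}\label{eq:bounds}
\|\hP\|\le C,\qquad\|\hL^{-1}\|\le C,\qquad c\le q+\tfrac1B\tr(M\hL^{-1})\le C .
\end{equation}
The first bound follows from \eqref{eq:Phat}, using $\lambda\ge c$ in case (I) and the singular values of $\Phi$ otherwise. The second uses $L\succeq cI$ in cases (I) and (III), and the singular values in case (II). The lower bound in the third is immediate when $q\ge c$. In case (III) it holds because $\hL$ equals $\nu_0I$ on a subspace of $\range(A)$ of dimension $\ell-B\ge cd$.

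For square matrices $P,S$ such that $R=((1-u)I+uPS)^{-1}$ exists,
\begin{equation}\label{eq:block}
\begin{bmatrix}(1-u)I&uP\\-S&I\end{bmatrix}^{-1}=\begin{bmatrix}R&-uRP\\SR&I-uSRP\end{bmatrix}.
\end{equation}
Define
\[
H(u)=\begin{bmatrix}(1-u)I&u\hP\\-\hS&I\end{bmatrix}\begin{bmatrix}I&0\\0&\hL\end{bmatrix},\qquad
H_0(u)=\begin{bmatrix}(1-u)I&u\Pp L\\0&L\end{bmatrix},\qquad G=H^{-1}.
\]
The upper left block of $G$ is $(I-uT)^{-1}$. With $x_i$ denoting the test inputs,
\begin{equation}\label{eq:rankone}
H=H_0+\frac1{qB}\sum_{\tau=1}^B\begin{bmatrix}u\eta w^*_\tau\\ \phi_\tau\end{bmatrix}\begin{bmatrix}0\\ \phi_\tau\end{bmatrix}^\sT
+\frac1{n'}\sum_{i=1}^{n'}\begin{bmatrix}0\\-x_i\end{bmatrix}\begin{bmatrix}x_i\\0\end{bmatrix}^\sT .
\end{equation}
So $H-H_0$ is a sum of independent rank-one terms of two types. Type $j$ has $N_j$ terms of the form $\bm a\bm b^\sT/(q_jN_j)$, where $(N_1,q_1)=(B,q)$ and $(N_2,q_2)=(n',1)$. By Lemma~\ref{lem:gauss}, each pair $(\bm a,\bm b)$ is within distance $O_\prec(1)$ of $(\sA_j\mathsf g,\sB_j\mathsf g)$, where $\mathsf g$ is standard Gaussian and
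\[
\sA_1=\begin{bmatrix}u[\eta I,0]\\ \Xi\end{bmatrix},\quad\sB_1=\begin{bmatrix}0\\ \Xi\end{bmatrix},\quad
\sA_2=\begin{bmatrix}0\\-\Sigma^{1/2}\end{bmatrix},\quad\sB_2=\begin{bmatrix}\Sigma^{1/2}\\0\end{bmatrix}.
\]
Put $J_j=\sA_j\sB_j^\sT$. Also put $\sA_0=\sB_0=[I,0]^\sT$, $N_0=d$ and $z_0=1$.

We now define the deterministic counterpart of $H$. For $z=(z_1,z_2)\in\mathbb C^2$, set $\nu=\nu_0/z_1$, $\theta=z_2$ and
\begin{gather*}
\bar H(u,z)=H_0+z_1J_1+z_2J_2=\begin{bmatrix}(1-u)I&uP_\nu\\-\theta\Sigma&I\end{bmatrix}\begin{bmatrix}I&0\\0&L+z_1M\end{bmatrix},\\
\Psi_j(u,z)=z_j\Big(q_j+\frac1{N_j}\tr(J_j\bar H^{-1})\Big),\qquad j=1,2 .
\end{gather*}
Since $z_1\Xi^\sT(L+z_1M)^{-1}=\Xi^\sT Q_\nu$, identity \eqref{eq:block} shows that the matrices in \eqref{eq:XYZ} satisfy
\begin{equation}\label{eq:Y}
Y_{ij}=\frac{z_i}{\sqrt{N_i}}\sB_i^\sT\bar H^{-1}\sA_j,\qquad \Psi_j=q_jz_j+\frac{\tr Y_{jj}}{\sqrt{N_j}} .
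\end{equation}
Multiplying $\Psi_1=1$ by $\nu$ gives the first equation in \eqref{eq:fixed}, and $\Psi_2=1$ is the second.

\subsection{One resolvent}

\begin{lemma}\label{lem:one}
There is $\delta=\delta(K)>0$ such that $\Psi_1=\Psi_2=1$ has an analytic solution $z(u)$ on $|u|\le\delta$ with $z(0)=(1,1)$, $c\le|z_j|\le C$ and $\|\bar G\|\le C$, where $\bar G=\bar H(u,z(u))^{-1}$. For deterministic $\Theta$ with $\|\Theta\|\le C$, uniformly in $|u|\le\delta$,
\[
\tr\big(\Theta(G-\bar G)\big)=O_\prec(\sqrt d),\qquad \hat z_j:=\Big(q_j+\frac{\tr(J_jG)}{N_j}\Big)^{-1}=z_j+O_\prec(d^{-1/2}).
\]
\end{lemma}

\begin{proof}
Fix a term of type $j$ in \eqref{eq:rankone}, and let $G_\circ$ be the inverse of $H$ with that term removed. By \eqref{eq:bounds} and \eqref{eq:block}, which also apply after the removal, $G$ and $G_\circ$ are analytic and bounded by $C$ on a fixed disc. At $u=0$ we have $\hat z_2=1$ and $\hat z_1\in[c,C]$. Hence $|\hat z(u)-\hat z(0)|\le C|u|$ for $|u|\le\delta$, if $\delta$ is small.

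The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
G=G_\circ-\frac{\chi}{N_j}G_\circ\bm a\bm b^\sT G_\circ,\qquad \frac1{q_j}\bm b^\sT G=\chi\,\bm b^\sT G_\circ,\qquad \chi=\Big(q_j+\frac{\bm b^\sT G_\circ\bm a}{N_j}\Big)^{-1}.
\end{equation}
The matrix $G_\circ$ is independent of the removed term, and $G-G_\circ$ has rank at most one and bounded norm. So (F2) gives $\bm b^\sT G_\circ\Theta\bm a=\tr(\Theta J_jG)+O_\prec(\sqrt d)$, simultaneously for all terms. In particular $\chi=\hat z_j+O_\prec(d^{-1/2})$. Expanding $\tr\Theta=\tr(\Theta HG)$ with \eqref{eq:rankone} and \eqref{eq:SM}, we obtain
\begin{equation}\label{eq:approx}
\tr\Theta=\tr\big(\Theta\bar H(u,\hat z)G\big)+O_\prec(\sqrt d).
\end{equation}
By a union bound over a net of polynomial size, \eqref{eq:approx} holds simultaneously for all $|u|\le\delta$ and all $\Theta$ in any deterministic bounded Lipschitz family with a fixed number of bounded parameters.

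For $z\in[c,C]\times\{1\}$, the matrix $\bar H(0,z)$ is block triangular with bounded inverse. The inverse stays bounded when $(u,z)$ moves by $C\delta$. We may thus replace $\Theta$ by $\Theta\bar H(u,\hat z)^{-1}$ in \eqref{eq:approx}, which gives
\begin{equation}\label{eq:approx2}
\tr\big(\Theta(G-\bar H(u,\hat z)^{-1})\big)=O_\prec(\sqrt d).
\end{equation}
Taking $\Theta=J_j$ yields $\Psi_j(u,\hat z)=1+O_\prec(d^{-1/2})$.

At $u=0$ we have $\Psi_2=z_2$ and $\Psi_1=qz_1+\frac1B\tr(z_1M(L+z_1M)^{-1})$. The latter equals $1$ at $z_1=1$. Its derivative is $q+\frac{\nu_0}B\tr(M(L+z_1M)^{-2})$, which is bounded below on $[c,C]$ because $q+\nu_0\ge c$. Hence $\hat z(0)=(1,1)+O_\prec(d^{-1/2})$, and the Jacobian of $\Psi$ in $z$ has bounded inverse at $(0,(1,1))$.

Now $\Psi$ is bounded and analytic on a fixed neighborhood of this point. So there is a fixed ball around $(1,1)$ on which $\Psi(u,\cdot)$ is bi-Lipschitz for small $|u|$, and which contains an analytic solution $z(u)$. After decreasing $\delta$, the ball also contains $\hat z(u)$. Therefore $\hat z-z=O_\prec(d^{-1/2})$, and \eqref{eq:approx2} completes the proof.
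\end{proof}

\subsection{Two resolvents}

In this subsection, a prime on a function of $u$ denotes its value at $v$. Let
\[
U=G\sA_0\sA_0^\sT G'^\sT,\qquad f_i=\frac{z_iz_i'}{N_i}\tr(\sB_i^\sT U\sB_i),\qquad i=0,1,2 .
\]
Then $f_0=\frac1d\sum_{s,t\ge0}u^sv^t\tr(T^s(T^t)^\sT)$. Define $U_\circ$ in the same way from $G_\circ$. Apply the second identity in \eqref{eq:SM} to $G$ and the first to $G'$. For a term of type $j$, this gives
\[
\frac1{q_j}\bm b^\sT U\Theta\bm a=\chi\,\bm b^\sT U_\circ\Theta\bm a-\frac{\chi\chi'}{N_j}(\bm b^\sT U_\circ\bm b)(\bm a'^\sT G_\circ'^\sT\Theta\bm a).
\]
We estimate the three quadratic forms by (F2), and use that $U-U_\circ$ has rank at most two and bounded norm. By Lemma~\ref{lem:one}, the right side equals
\[
z_j\tr(\Theta J_jU)-f_j\tr(\Theta\sA_j\sA_j'^\sT\bar G'^\sT)+O_\prec(\sqrt d).
\]
Substitute this into $\tr(\Theta HU)=\tr(\Theta\sA_0\sA_0^\sT G'^\sT)$ to get
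\[
\tr(\Theta\bar HU)=\tr\Big(\Theta\Big[\sA_0\sA_0^\sT+\sum_{j=1}^2f_j\sA_j\sA_j'^\sT\Big]\bar G'^\sT\Big)+O_\prec(\sqrt d).
\]
Now take $\Theta=\sB_i\sB_i^\sT\bar G$, multiply by $z_iz_i'/N_i$, and use \eqref{eq:Y}:
\[
f_i=\Lambda_{i0}+\Lambda_{i1}f_1+\Lambda_{i2}f_2+O_\prec(d^{-1/2}),\qquad i=0,1,2 .
\]
The equations for $f_1,f_2$ have determinant
\[
\cD=(1-\Lambda_{11})(1-\Lambda_{22})-\Lambda_{12}\Lambda_{21}.
\]
At the origin, $\cD=1-\frac1B\tr(M^2Q_{\nu_0}^2)=q+\frac{\nu_0}B\tr(MQ_{\nu_0}^2)\ge c$. After decreasing $\delta$, we have $|\cD|\ge c$ and $|F|\le C$ for $|u|,|v|\le\delta$. Solving the equations, and using a net once more, gives
\begin{equation}\label{eq:two}
\sup_{|u|,|v|\le\delta}|f_0-F|=O_\prec(d^{-1/2}).
\end{equation}

\subsection{Completing the proof}\label{app:finish}

By \eqref{eq:two} and Cauchy's estimate, the following event is overwhelming:
\begin{equation}\label{eq:coef}
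\Big|\frac1d\tr(T^s(T^t)^\sT)-[u^sv^t]F\Big|\le\delta^{-s-t}d^{-1/2+\epsilon}\qquad\text{for all }s,t\ge0 .
\end{equation}
To include $\lambda=0$, fix $d$ and let $\lambda\downarrow0$. Then $\hP$, $\nu_0$ and $q=1-\tr(MQ_{\nu_0})/B$ converge to their values at $\lambda=0$. So do $z(u)$ and $F$, which depend on $\lambda$ only through $(\nu_0,q)$. The probability bounds are uniform in $\lambda$, so \eqref{eq:coef} and $\|\hP\|\le C$ pass to the limit by Fatou's lemma.

It remains to average over the test prompt. By Markov's inequality, for an overwhelming set of SFT data we have $\|\hP\|\le C$, and \eqref{eq:coef} fails with conditional probability at most $d^{-2}$. By (F1), $\E(1+C\|\hS\|)^{4t}\le C^t$ for $1\le t\le d$. Also $|\cE_t|\le C^t$. By Cauchy--Schwarz, the failure event contributes at most $C^t/d$ to $|\Err_t-\cE_t|$. This proves Theorem~\ref{thm:main}. \qed

\medskip
We record a by-product for use in Appendix~\ref{app:window}.

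\begin{lemma}\label{lem:coef}
Suppose that $d\to\infty$ under Assumption~\ref{ass}, and that $\cE_t\to e_t$ for all $t\ge0$. Then for fixed $s,t$,
\[
\limsup\big|[u^sv^t]F\big|\le\sqrt{e_se_t},\qquad \limsup\tfrac1d\big\|[u^t]R\big\|_F^2\le e_t,\qquad \limsup\big|[u^t]\nu\big|\le C\max_{0\le i\le t}\sqrt{e_i}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:coef}, $\|T^t\|_F^2/d\to e_t$ in probability, and the first bound follows from Cauchy--Schwarz. Let $R_t=[u^t]R$, so that $\|R_t\|\le C\delta^{-t}$. Lemma~\ref{lem:one} and Cauchy's estimate give $\tr(R_t^\sT(T^t-R_t))=O_\prec(\sqrt d)$. This implies the second bound.

Lemma~\ref{lem:one} also gives $\nu=\nu_0(q+\tr(J_1G)/B)+O_\prec(d^{-1/2})$. By \eqref{eq:block} and \eqref{eq:bounds}, the blocks of $[u^t](J_1G)$ are sums of a bounded number of matrices $\Theta_1T^i\Theta_2$, with $i\le t$ and $\|\Theta_1\|,\|\Theta_2\|\le C$. Hence $|[u^t]\nu|\le C\max_{i\le t}\|T^i\|_F/\sqrt d+O_\prec(d^{-1/2})$, which gives the third bound. These estimates for $R_t$ and $[u^t]\nu$ extend to $\lambda=0$ in the same way as \eqref{eq:coef}.
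\end{proof}

\subsection{Proof of Corollary~\ref{cor:one}}

Write $\nu=\nu_0$. We have $R=I+u(I-P_\nu\Sigma)+O(u^2)$, so $[uv]\Lambda_{00}=\|I-P_\nu\Sigma\|_F^2/d$. The functions $\Lambda_{01}$ and $\Lambda_{02}$ are divisible by $uv$, with leading coefficients $\|E_\nu\|_F^2/d$ and $\tr(P_\nu\Sigma P_\nu^\sT)/d$. At the origin, $\Lambda_{21}=\Lambda_{22}=0$, $\Lambda_{20}=\kappa'$, and
\[
B\Lambda_{10}=\tr(MQ_\nu^2\Sigma^2),\qquad B\Lambda_{11}=\tr(M^2Q_\nu^2),\qquad B\Lambda_{12}=\tr(MQ_\nu^2\Sigma).
\]
Substituting in \eqref{eq:F} gives the formula. \qed

\section{Proof of Proposition~\ref{pro:block}}

Formula \eqref{eq:e1} is the limit of Corollary~\ref{cor:one}, since $MQ_{\nu_0}$ and $P_{\nu_0}$ have limiting block values $\omega_k$ and $\pi_k$. Almost sure convergence follows from Theorem~\ref{thm:main} and the Borel--Cantelli lemma. For $\beta>1$ we have $\omega_k=1$ and $\pi_k=\eta/(a_k+\kappa)$, so
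\[
e_1(\beta)=e_1(\infty)+\frac1{\beta-1}\Big(\sum_k\frac{\mu_k\eta^2\kappa}{a_k+\kappa}\Big)\sum_k\frac{\mu_k\sigma_k(\sigma_k+\kappa')}{M_k}.
\]
In particular $\inf_{\beta>1}e_1=e_1(\infty)$.

$(i)$ As $r\to0$, $\kappa$ tends to $\gamma\mu_1a_1>0$. So the $\pi_k$ are bounded and $M_2=\Theta(r)$, which gives both claims about $e_1$. In the notation of \citet[Theorem~B.1]{JMM26}, the limit for the approximation is $\text{Bias}+\gamma\bar\Sigma\mathcal T_{var,\Sigma}+\gamma(\mathcal T_{inv}+\gamma\bar\Sigma\mathcal T_{inv,\Sigma})\mathcal T_{var}$. For $\beta>1$, the first two terms have order $r^{-2}$, the bracket has order $r^{-2}/(\beta-1)$, and $\mathcal T_{var}$ has order $r^{-1}$.

$(ii)$ As $\beta\to0$ we have $\omega_k=O(\beta)$. So the second term of \eqref{eq:e1} tends to zero and $\pi_k\to p_k\le1/s_k$. Thus $e_1(0+)$ is bounded uniformly in $r$ and in $\gamma\le1$. On the other hand, $e_1(\infty)\ge\mu_2(1-\eta/(r+\kappa))^2\to\infty$ as $r,\gamma\to0$.

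$(iii)$ Let $\mu_2\le1/2$ and $r\le\eta$. Constants here depend only on $\rho,\eta,\gamma$. With $\pi_k^\circ=1/(\sigma_k+\kappa')$,
\[
(1-\pi_k\sigma_k)^2+\kappa'\sigma_k\pi_k^2=\kappa'\pi_k^\circ+\sigma_k(\sigma_k+\kappa')(\pi_k-\pi_k^\circ)^2 .
\]
Put $e^\circ=\kappa'\sum_k\mu_k\pi_k^\circ$. Since $0\le\kappa'-\kappa/\eta\le\gamma\mu_2$, we have $0\le\eta/(a_1+\kappa)-\pi_1^\circ\le C\mu_2$. Also $\eta/(a_2+\kappa)\le C$. Hence $e_1(\infty)-e^\circ\le C\mu_2$.

For $\beta<1$ we have $\pi_1-\pi_1^\circ\ge(1-\omega_1)(p_1-\pi_1^\circ)\ge c(1-\omega_1)$. In the second term of \eqref{eq:e1}, the denominator is at most $1$, and $(\eta-\pi_1a_1)^2+\kappa a_1\pi_1^2\ge\eta^2\kappa/(a_1+\kappa)\ge c$. Therefore $e_1(\beta)-e^\circ\ge c((1-\omega_1)^2+\omega_1^2)\ge c/2$. This exceeds $C\mu_2$ when $\mu_2$ is small. \qed

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

By \eqref{eq:extra}, $\kappa\ge c$. Passing to a further subsequence, we may assume that either $B>\ell$ throughout or $B<\ell$ throughout. In the first case $\nu\equiv0$ and $q=1-\ell/B$. In the second case $c\le\nu_0\le C$ and $q=0$.

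\subsection{Divergence inside the window}

Suppose that $\limsup_te_t^{1/t}\le1$. We show that $\beta\le\beta_-$ or $\beta\ge\beta_+$. The plan is to continue \eqref{eq:F} along $u=v\in[0,1)$, deduce that $\Lambda_{11}<1$ there, and evaluate this inequality as $u\to1$.

We first note that $\|P_\nu^{-1}\|\le C$ for all $\nu\ge0$. For $\nu>0$,
\[
P_\nu^{-1}=(\nu I+\Gamma A)(\nu\Pp+\eta A)^{-1}.
\]
Here $\|\nu(\nu\Pp+\eta A)^{-1}\|\le K$, and so $\eta A(\nu\Pp+\eta A)^{-1}=I-\nu\Pp(\nu\Pp+\eta A)^{-1}$ is bounded as well. The case $\nu=0$ follows by continuity.

\medskip\noindent{\bf Passing to the limit.} Take all limits along a fixed free ultrafilter, and let $\gamma'=\lim d/n'<1$. Let $\mathcal H$ be the Hilbert space of sequences of $d\times d$ matrices with $\|X\|_F/\sqrt d$ bounded, with norm $\|X\|_2=\lim\|X\|_F/\sqrt d$, modulo null sequences. The functional $\langle X\rangle=\lim\tr(X)/d$ satisfies $|\langle X\rangle|\le\|X\|_2$. Sequences that are bounded in operator norm act on $\mathcal H$ by left and right multiplication. Matrices with $2d$ rows or columns are treated blockwise.

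The functions $F,R,\nu,\theta$ are analytic and uniformly bounded for $|u|,|v|\le\delta$. Their limits near the origin are therefore the sums of the limiting Taylor series, and we keep the same letters for them. By Lemma~\ref{lem:coef} and our supposition, the series for $F$, $\nu$ and $R$ converge for $|u|,|v|<1$, the last one in $\mathcal H$. So does the series for $\theta=1-\gamma'\langle I-(1-u)R\rangle$.

The matrices $Q_\nu,P_\nu,E_\nu$ are analytic in $\nu$ and bounded in operator norm on a fixed neighborhood of $[0,\infty)$. Consider an interval $[0,u_1]\subset[0,1)$ on which $\nu\ge0$. On it, \eqref{eq:XYZ} defines real-analytic functions $X_j$, $Z_j$ and $\Lambda_{ij}=\Lambda_{ij}(u,u)\ge0$. Every analytic identity that holds near $u=0$ persists on this interval. In particular, $R$ is a two-sided inverse of $(1-u)I+u\theta P_\nu\Sigma$.

If $B<\ell$, then \eqref{eq:fixed} and the identity $\eta A-P_\nu M=\nu(\eta A-\Pp M)Q_\nu$ give
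\begin{equation}\label{eq:beta}
\beta=\langle Q_\nu Z_1\Xi^\sT\rangle=\langle MQ_\nu\rangle+u\theta\nu\,\langle Q_\nu\Sigma R(\eta A-\Pp M)Q_\nu\rangle .
\end{equation}
At a first zero of $\nu$ this would read $\beta=\lim\ell/d$, contradicting Assumption~\ref{ass}. So in both cases $\nu\ge0$ on all of $[0,1)$.

\medskip\noindent{\bf The determinant stays positive.} We have $1-\theta=\gamma'\langle\theta\Sigma^{1/2}X_2\rangle$ and $\Lambda_{22}=\gamma'\|\theta\Sigma^{1/2}X_2\|_2^2$. Hence
\begin{equation}\label{eq:theta}
|1-\theta|\le\sqrt{\gamma'\Lambda_{22}}.
\end{equation}
Clearing the denominator in \eqref{eq:F} gives, on $[0,1)$,
\begin{equation}\label{eq:adj}
(F-\Lambda_{00})\cD=\Lambda_{01}(1-\Lambda_{22})\Lambda_{10}+\Lambda_{01}\Lambda_{12}\Lambda_{20}+\Lambda_{02}\Lambda_{21}\Lambda_{10}+\Lambda_{02}(1-\Lambda_{11})\Lambda_{20}.
\end{equation}
At $u=0$ we have $\cD>0$ and $\Lambda_{11},\Lambda_{22}<1$. The last two inequalities persist as long as $\cD>0$. Suppose that $\cD$ has a first zero $u_*\in(0,1)$. At $u_*$, all four terms on the right of \eqref{eq:adj} are nonnegative, so they all vanish. Also $\theta>0$ by \eqref{eq:theta}.

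The elements $E_\nu$ and $\Xi^\sT Q_\nu\Sigma$ are nonzero in $\mathcal H$, because $P_\nu$ and $\Sigma$ have bounded inverses, $\kappa\ge c$ and $\ell\ge d/K$. Since $R$ has a bounded two-sided inverse, $RE_\nu$ and $\Xi^\sT Q_\nu\Sigma R$ are nonzero too. Thus $\Lambda_{01},\Lambda_{10}>0$, and the vanishing of the first term forces $\Lambda_{22}=1$. But then $\gamma'>0$, $\Lambda_{02}>0$, and $\Lambda_{21}\ge\gamma'\theta^2\Lambda_{01}/K>0$. So the third term is positive, a contradiction. We conclude that
\[
\Lambda_{11}<1\quad\text{and}\quad\theta\ge1-\sqrt{\gamma'}>0\qquad\text{on }[0,1).
\]

\noindent{\bf The endpoint $u\to1$.} We have $u\theta\Sigma R=P_\nu^{-1}-(1-u)P_\nu^{-1}R$. For $u$ near $1$ this first gives $\|R\|_2\le C$, and then $u\theta\Sigma R=P_\nu^{-1}+O(1-u)$ in $\mathcal H$. Therefore
\[
Z_1=\Xi+P_\nu^{-1}E_\nu+O(1-u)=[\eta P_\nu^{-1},0]+O(1-u).
\]
Let $\Upsilon=\eta AQ_\nu P_\nu^{-1}$. Since $M=A(A^\dagger\Gamma)A$,
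\begin{equation}\label{eq:end}
\|(A^\dagger\Gamma)^{1/2}\Upsilon\|_2^2=\beta\Lambda_{11}+O(1-u)\le\beta+O(1-u).
\end{equation}

If $B>\ell$, then $\nu=0$ and $P_\nu\Pi=\eta\Gamma^{-1}\Pi$, so $\Upsilon\Pi=\Pi$. The left side of \eqref{eq:end} is then at least $\|(A^\dagger\Gamma)^{1/2}\Upsilon\Pi\|_2^2=\beta_+$. Hence $\beta\ge\beta_+$.

If $B<\ell$, then \eqref{eq:beta} gives $\beta=\langle\Upsilon\rangle+O(1-u)$. Write $\Upsilon=\Pi\Upsilon=(A\Gamma^{-1})^{1/2}(A^\dagger\Gamma)^{1/2}\Upsilon$. Cauchy--Schwarz and \eqref{eq:end} give $\beta^2\le\beta_-\beta+O(1-u)$. Hence $\beta\le\beta_-$. This proves part $(i)$. \qed

\subsection{Convergence outside the window}

We prove $(ii)$ and $(iii)$ together, at a fixed large $d$, with $\gamma'=d/n'\le\gamma_0$. Constants $c,C$ still depend only on $K$. Constants $c_*,C_*$ may also depend on the distance from $\beta$ to $[\beta_-,\beta_+]$. We show that $F$ extends to a bounded analytic function on $|u|,|v|\le1+c_*$.

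For complex $(u,z)$ with $\bar H$ invertible, define $Y_{ij}$ by \eqref{eq:Y}. Write $\Lambda_{ij}=\|Y_{ij}\|_F^2$, and define $\cD$ from these numbers. Let $\mathcal S$ be the set of such $(u,z)$ with
\[
|u|\le1,\qquad\Psi_1=\Psi_2=1,\qquad\Lambda_{11}\le1,\qquad\Lambda_{22}\le1 .
\]
It contains $(0,(1,1))$. We first prove estimates that hold at every point of $\mathcal S$.

\medskip\noindent{\bf Scalar formulas.} In a common eigenbasis, let $a_j,\sigma_j,p_j$ be the eigenvalues of $A,\Sigma,\Pp$, and let $\Gamma_j=a_j+\kappa$. Sums run over $j\le\ell$, that is, over $a_j>0$. Put
\begin{gather*}
y_j=u\theta\eta\sigma_j,\qquad h_j=(1-u)\Gamma_j+y_j,\qquad g_j=1-u+u\theta p_j\sigma_j,\\
D_j=a_jh_j+\nu g_j,\qquad\omega_j=\frac{a_jh_j}{D_j},\qquad\cW=\sum_j\frac{a_j}{|D_j|^2}.
\end{gather*}
The matrix $\bar H$ splits into $2\times2$ blocks, with determinant $z_1D_j$ for $j\le\ell$ and $g_j$ for $j>\ell$. For $j\le\ell$, the matrix $Q_\nu R$ has eigenvalue $1/D_j$. Also $Z_1=R((1-u)\Xi+[u\theta\eta\Sigma,0])$ and $Z_2=-(1-u)R\Sigma^{1/2}$. These identities give
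\begin{equation}\label{eq:scalar}
\Psi_1=qz_1+\frac1B\sum_j\omega_j,\qquad B\Lambda_{11}=\sum_j|\omega_j|^2+\kappa\sum_j\frac{a_j|y_j|^2}{|D_j|^2},\qquad B\Lambda_{12}\le C|1-u|^2\cW .
\end{equation}
For $j\le\ell$, the eigenvalues of $R$ and of $RP_\nu$ are
\begin{equation}\label{eq:Rj}
\frac{\Gamma_j\omega_j}{h_j}+\frac{1-\omega_j}{g_j}\qquad\text{and}\qquad\frac{\eta\omega_j}{h_j}+\frac{p_j(1-\omega_j)}{g_j}.
\end{equation}
If $B>\ell$, then $\omega_j=1$ and the second fractions are absent. For $j>\ell$ the eigenvalues are $1/g_j$ and $p_j/g_j$. At a pole of $Q_\nu$, all these formulas are understood by continuity.

\medskip\noindent{\bf Control of $\theta$.} As in \eqref{eq:theta}, $|1-\theta|\le\sqrt{\gamma'}$. For $|u|\le1$ and $0<x<2$ we have $|1-u+ux|\ge1-|1-x|$. So for small $\gamma_0$, all the $h_j$ and $g_j$ that occur in the denominators above have modulus in $[c,C]$. Since $\sum_j|\omega_j|^2\le B$, \eqref{eq:Rj} gives $\|R\|_F^2+\|RP_\nu\|_F^2\le Cd$. Together with the second equation in \eqref{eq:fixed}, this yields
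\begin{equation}\label{eq:small}
\Lambda_{21},\Lambda_{22}\le C\gamma',\qquad|\theta-(1-\gamma')|\le C\gamma'|1-u| .
\end{equation}
For $|u|\le1$ we have $\re(u(1-\bar u))\ge-|1-u|^2/2$. Hence $\re(u\theta(1-\bar u))\ge-(\frac12+C\gamma')|1-u|^2$. Let $i,j\le\ell$ with $\sigma_i=\sigma_j$. By hypothesis, $\eta\sigma_j(\Gamma_i+\Gamma_j)\le2(1-1/K)\Gamma_i\Gamma_j$. For small $\gamma_0$ we obtain
\begin{equation}\label{eq:key}
\re(h_i\bar h_j)-|y_j|^2=|1-u|^2\Gamma_i\Gamma_j+\eta\sigma_j(\Gamma_i+\Gamma_j)\re(u\theta(1-\bar u))\ge c|1-u|^2 .
\end{equation}

\noindent{\bf Control of $\Lambda_{11}$.} We claim that
\begin{equation}\label{eq:claim}
B(1-\Lambda_{11})\ge c|1-u|^2\cW,\qquad1-\Lambda_{11}\ge c_*,\qquad c\le|z_1|\le C,\qquad|D_j|\ge c\quad(j\le\ell).
\end{equation}
If $\beta>\beta_+$, then $D_j=a_jh_j$, and $\Psi_1=1$ gives $z_1=1$. By \eqref{eq:scalar},
\[
B(1-\Lambda_{11})=B-B_++\kappa\sum_j\frac{a_j(|h_j|^2-|y_j|^2)}{|D_j|^2}.
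\]
The claim follows from \eqref{eq:key} with $i=j$.

If $\beta<\beta_-$, then $y_j=y$ and $g_j=g$ do not depend on $j\le\ell$. Let $h=\cW^{-1}\sum_ja_jh_j/|D_j|^2$, a convex combination of the $h_j$, and let $s=\overline{\nu g}\,h$. The equation $\Psi_1=1$ reads
\[
B=\sum_j\omega_j=\sum_j\frac{a_jh_j\bar D_j}{|D_j|^2}=\sum_j|\omega_j|^2+\cW s .
\]
So $s$ is real, $B(1-\Lambda_{11})=\cW(s-\kappa|y|^2)$, and $s\ge0$. By \eqref{eq:key}, $\re(h_j\bar h)\ge b:=|y|^2+c|1-u|^2>0$. Therefore
\[
|1-\omega_j|=\frac{s}{|a_jh_j\bar h+s|}\le\frac s{a_jb+s},\qquad\text{and so}\qquad B=\sum_j\re\omega_j\ge\sum_j\frac{a_j}{a_j+s/b}.
\]
Let $\vartheta=B_-/B\ge1+c_*$. Then $\sum_ja_j/(a_j+\vartheta\kappa)>B_-/\vartheta=B$, so $s>\vartheta\kappa b$. Hence
\[
B(1-\Lambda_{11})\ge\kappa\cW\big((\vartheta-1)|y|^2+c|1-u|^2\big).
\]
Since $|y|\ge c|u|$ and $\cW\ge c\sum_j|\omega_j|^2\ge cB^2/\ell$, the first two bounds in \eqref{eq:claim} follow. Next, $\sum_j\omega_j=B\in[c\ell,(1-c)\ell]$ forces $c\le|\nu|\le C$, which bounds $z_1=\nu_0/\nu$. Finally, $|\omega_j|\le2$ gives $|D_j|\ge c$. This proves \eqref{eq:claim}.

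By \eqref{eq:scalar} and \eqref{eq:claim}, $\Lambda_{12}\le C(1-\Lambda_{11})$. Combine this with \eqref{eq:small}, and choose $\gamma_0$ small in terms of $K$ only. Then on $\mathcal S$,
\begin{equation}\label{eq:onS}
\Lambda_{11}\le1-c_*,\qquad\Lambda_{22}\le\tfrac12,\qquad\cD\ge c_*,\qquad c\le|z_j|\le C,\qquad\|\bar H^{-1}\|\le C .
\end{equation}

\noindent{\bf Analytic continuation.} Differentiating $\Psi$ at a point of $\mathcal S$ and using \eqref{eq:Y} gives
\[
z_k\,\partial_{z_k}\Psi_j=\mathbf 1_{j=k}-\sqrt{N_k/N_j}\,\tr(Y_{jk}Y_{kj}).
\]
By Cauchy--Schwarz, the determinant of this $2\times2$ matrix has modulus at least $\cD\ge c_*$. By \eqref{eq:onS}, the set $\mathcal S$ is compact, and its constraints on $\Lambda_{11}$ and $\Lambda_{22}$ are strict. So the projection $(u,z)\mapsto u$ is a local homeomorphism from a compact set to the closed unit disc, and hence a covering. The disc is simply connected, so the solution $z(u)$ of Lemma~\ref{lem:one} continues over the whole closed disc inside $\mathcal S$. The bounds are uniform in $d$, and the implicit function theorem therefore extends $z(u)$ to $|u|\le1+c_*$, with $z$ and $\bar H^{-1}$ bounded.

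It remains to bound the two-variable determinant $\cD(u,v)$ from below. Write $\Lambda_{ij}[u]$ and $\cD[u]$ for the quantities above at $(u,z(u))$. We have $|\Lambda_{ij}(u,v)|\le\sqrt{\Lambda_{ij}[u]\Lambda_{ij}[v]}$. For $x\ge y\ge0$ and $x'\ge y'\ge0$, we also have $\sqrt{xx'}-\sqrt{yy'}\ge\sqrt{(x-y)(x'-y')}$. Apply this to the two factors $1-\Lambda_{jj}(u,v)$, and then to the determinant. For $|u|,|v|\le1$ it gives
\[
|\cD(u,v)|\ge\sqrt{\cD[u]\cD[v]}\ge c_* .
\]
After decreasing $c_*$, the bound persists for $|u|,|v|\le1+c_*$. So $F$ is analytic and bounded by $C_*$ there. Cauchy's estimate gives $|\cE_t|\le C_*(1+c_*)^{-2t}$ uniformly in $d$, which proves $(ii)$ and $(iii)$. \qed

\end{document}
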